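# On the price of explaining edit distances by common substructures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distance-based method describes a cluster by a prototype, whereas a generalisation operator describes it by the substructures its members contain. We measure what is lost when the first description is replaced by the second. For lists over a fixed alphabet, with the edit distance and subsequence patterns, the loss can be complete. Almost every two lists of length $n$ are at distance at least $n/10$. Nevertheless, they have clusters of radius $n^{1-\gamma}$ which no monotone combination of $2^{n^{1-\varepsilon}}$ patterns can tell apart, where $\gamma>0$ depends only on $\varepsilon$.

We then bound the worst-case increase in $k$-medians cost when clusters must be given by a tree with $k$ leaves, each test being a size threshold or a union of at most $2^h$ patterns. For fixed $k$, $h\le n$, and up to a factor $O(\log n)$, this price lies between a small fixed power of $n/(h+1)$ and $n/(h+1)$ for lists. It equals $n/(h+1)$ for bounded-degree graphs with arbitrary labels. In both spaces, a price $n^{o(1)}$ requires $2^{n^{1-o(1)}}$ patterns.

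## 1 Introduction

Distance-based methods apply to any sort of data for which a metric is available, but their models say little to the user. One would like to be told which substructures characterise a cluster, and not only which prototype is nearest.

Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana [6] proposed to obtain such descriptions from generalisation operators which are consistent with the distance. Their motivating cases are lists under the edit distance and molecules under Bunke's distance [1]. They prove that Plotkin's *lgg* [12] is consistent for atoms. For clauses it is not, and they restore consistency by taking unions of patterns.

Consistency ensures that a pattern covers the objects lying between the examples. It leaves open whether patterns can *replace* the distance, that is, whether they can cover the objects near one prototype while excluding those near another. There is reason to expect so for lists and graphs, since their distances are themselves defined by common substructures [1, 5].

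For vectors, this question has been studied under the name *price of explainability*. Dasgupta, Frost, Moshkovitz and Rashtchian [4] compared the best $k$-medians clustering in $\ell_1$ with the best one given by a threshold tree with $k$ leaves. Gupta, Pittu, Svensson and Yuan [9] showed that the worst ratio is $(1+o(1))\ln k$. In particular, clusters of sets are explained by one-element patterns at a price independent of the size of the sets. We know of no earlier bounds for subsequence or subgraph patterns.

In this paper we show that lists and graphs behave quite differently from sets. Let $\Pi(k,h,n)$ be the price for objects of size at most $n$, when each test is a size threshold or a union of at most $2^h$ patterns. We prove the following.

- For lists, graphs and every other hereditary class of structures, $\Pi=O\big((1+\frac{n\log n}{h+1})\log k\big)$ (Theorem 1).
- For lists over a fixed alphabet of at least two symbols, $\Pi=\Omega\big((\frac{n}{h+\log k})^{\gamma_0}/\log n\big)$, where $\gamma_0>0$ is a very small absolute constant (Theorem 5). Almost any two lists are the prototypes of clusters which subsequence patterns cannot separate (Theorem 4).
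- For graphs of degree at most 12 with arbitrary labels, $\Pi=\Omega(\frac{n}{h+\log k})$ (Theorem 7).

The result for lists is the main one. It cannot be deduced from non-embeddability, since the edit distance embeds in $\ell_1$ with distortion $n^{o(1)}$ [11]. Its proof constructs a sparse random set of positions, chosen without knowledge of the pattern. Once these positions are resampled, the length of the pattern almost determines whether it occurs.

The paper has the following structure. Section 2 fixes the spaces and the patterns. Section 3 defines the price and gives the general upper bound. Sections 4 and 5 deal with lists and graphs, and Section 6 discusses what remains open. Two combinatorial propositions are proved in the Appendix.

## 2 Preliminaries

We write $[T]=\{1,\dots,T\}$, and $\log$ is to base 2.

**Definition 1 (Space of structures)** A space is a class of finite relational structures, taken up to isomorphism and closed under induced substructures. The size $|x|$ is the number of elements of $x$. We write $p\preceq x$ if $p$ is isomorphic to an induced substructure of $x$, and we set
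$$\mu(x,y)=\max\{|p|:p\preceq x,\ p\preceq y\},\qquad d(x,y)=|x|+|y|-2\mu(x,y).$$

Thus $d(x,y)$ is the least number of deletions and insertions of elements which turn $x$ into $y$. It is a metric, and $\big||x|-|y|\big|\le d(x,y)$. For lists, seen as linearly ordered sets of labelled positions, $\preceq$ is the subsequence relation and $d$ is the edit distance without substitutions. For labelled graphs, $d$ is Bunke's distance.

**Definition 2 (Pattern and description)** A pattern is an object $p$ of the space, and it covers $x$ if $p\preceq x$. A description is a monotone Boolean function of finitely many conditions "$p$ covers $x$". Unions and intersections of patterns are particular cases.

**Example 1** The lists $abcb$ and $bcba$ are at distance 2, and both are covered by $bcb$. The union of $bc$, $bb$ and $cb$ covers the lists which contain $bcb$ with at most one symbol missing.

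## 3 The price of explanation

We adapt the definition in [4] to structured data.

**Definition 3 (Pattern tree)** A $(k,h)$-tree is a binary decision tree with at most $k$ leaves. Each internal node holds either a size test $|x|\ge s$ or a union of at most $2^h$ patterns. Each leaf holds an arbitrary object, called its centre. The cost of the tree on a finite multiset $E$ is the sum, over $x\in E$, of the distance from $x$ to the centre of the leaf it reaches.

**Definition 4 (Price)** For $k,n\ge2$, let $opt_k(E)$ be the minimum of $\sum_{x\in E}\min_i d(x,c_i)$ over all objects $c_1,\dots,c_k$. The price $\Pi(k,h,n)$ is the least number $\Pi\ge1$ such that every finite multiset $E$ of objects of size at most $n$ has a $(k,h)$-tree of cost at most $\Pi\cdot opt_k(E)$.

**Example 2** Let $u\ne v$ be lists of length $n$. The pattern $u$ separates them, but it stops covering $u$ after a single deletion. If $u$ has many more occurrences of the symbol $a$ than $v$, a pattern $a^s$ separates them and withstands many edits. The question is whether distant objects always have robust differences of this kind.

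Robustness can always be obtained by using many patterns. The proof below applies the random partitions of [3] with the telescoping analysis of [7].

**Theorem 1** *In every space, $\Pi(k,h,n)=O\big((1+\frac{n\log n}{h+1})\log k\big)$. If $h\ge n$, then $\Pi(k,h,n)=O(\log k)$.*

**Proof 1** Let $t=\lfloor h/\log n\rfloor$ if $h<n$, and $t=n$ otherwise. Put
$$q_c(x)=|c|-\mu(c,x)=\tfrac12\big(d(c,x)+|c|-|x|\big).$$
This function is 1-Lipschitz. For $|c|\le n$ and $\rho<t+1$, the condition $q_c(x)\le\rho$ is the union of the substructures of $c$ of size $\max(0,|c|-\lfloor\rho\rfloor)$. There are at most $\min(n^t,2^n)\le2^h$ of them.

Choose a set $S_0$ of at most $k$ centres from $E$ with cost at most $2\,opt_k(E)$. Let $\rho_j=2^{-j}(t+1)$. At step $j=1,2,\dots$ we subdivide each current group of centres twice, using the carving of Proposition 8 (see Appendix) with radius $\rho_j$. The first carving uses the functions $\big||x|-|c|\big|$. The second is applied within each resulting group and uses the functions $q_c$.

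After the first carving, sizes within a group differ by less than $4\rho_j$. If the second one assigns $c'$ to $c$, then $d(c,c')=2q_c(c')+|c'|-|c|<8\rho_j$. Hence the groups after step $j$ have diameter less than $16\rho_j$, and they eventually become singletons.

The first carving partitions sizes into intervals, because the intervals it uses all have the same length. It can therefore be implemented by size tests. The second carving is a sequence of tests $q_c(x)\le\rho$. Remove every test which sends all the centres at its node the same way, keeping that branch. The result is a $(k,h)$-tree with one centre per leaf.

Let $x\in E$ be at distance $r$ from its nearest centre $c$, and let $S_j$ be the group of $c$ after step $j$. If $x$ and $c$ are first separated at step $j$, then $x$ receives a centre in $S_{j-1}$. Its additional cost is at most $2n$ if $j=1$, and at most $32\rho_j$ otherwise. In both cases it is at most $\Lambda\rho_j$, where $\Lambda=32+4n/(t+1)$.

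A first separation at a step with $\rho_j<2r$ thus adds at most $2\Lambda r$. For the other steps, note that $S_{j+5}$ lies within distance $\rho_j/2$ of $c$. By Proposition 8, the probability of a first separation at step $j$ is at most
$$\frac{2r}{\rho_j}\,\mathbb E\ln\frac{|S_{j-1}|}{|S_{j+5}|}.$$
These logarithms add up to at most $6\ln k$. The expected cost of $x$ is therefore $O(\Lambda r\log k)$, and some outcome of the construction has total cost $O(\Lambda\log k)\,opt_k(E)$. ∎

## 4 The price of explanation for lists

We now show that exponentially large unions cannot be avoided. Throughout this section the alphabet $\Sigma$ has a fixed size $\sigma\ge2$, and $n$ is sufficiently large in terms of $\sigma$.

### 4.1 The metric space

Let $K=20000$. We call $\delta$ *admissible* if it is a power of $1/2$ and $\log n\le1/\delta\le n^{1/K}$. Given an admissible $\delta$, put $L=\delta^{-4}$ and $T=\lfloor n/L\rfloor$. A list $u\in\Sigma^n$ begins with $T$ consecutive *blocks* $u^1,\dots,u^T$ of length $L$.

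For $q,b\in\Sigma^L$, let $f(q,b)$ be the length of the longest prefix of $q$ which is a subsequence of $b$.

**Definition 5 (Typical list)** The pair $(q,b)$ is special if $|f(q,b)-L/\sigma|>\delta L$. A list $u\in\Sigma^n$ is typical if, for every $q\in\Sigma^L$, the pair $(q,u^\tau)$ is special for fewer than $L$ indices $\tau$.

**Proposition 2**

*(i) For fixed $q$ and uniformly random $b$, the pair $(q,b)$ is special with probability at most $n^{-4}$.*

*(ii) At most a fraction $1/n$ of the lists in $\Sigma^n$ are not typical.*

*(iii) At most a fraction $2^{-n/3}$ of them are at distance less than $n/10$ from a given $u\in\Sigma^n$.*

**Proof 2** (i) Scan $b$ from the left and match $q$ greedily. Each symbol of $b$ is the awaited one with probability $1/\sigma$, so $f(q,b)$ is binomial. Hoeffding's inequality gives the bound $2e^{-2\delta^2L}=2e^{-2/\delta^2}\le n^{-4}$.

(ii) The blocks of a random list are independent, so the fraction is at most $\sigma^L(Tn^{-4})^L\le1/n$.

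(iii) Such a list is obtained from $u$ by $j=\lfloor n/20\rfloor$ deletions and $j$ insertions. Their number is at most $\binom nj^2\sigma^j\le2^{0.58n}\sigma^{n/20}\le2^{-n/3}\sigma^n$. ∎

### 4.2 Hiding a list from its patterns

A random list matches a fixed pattern at a rate of about $L/\sigma$ symbols per block. A pattern tailored to $u$ can do much better, since it can be $u$ itself. The next proposition removes this advantage by changing a small part of $u$.

The idea is that a pattern can gain on the average rate only through special pairs. For most values of the accumulated gain, there are few blocks at which it can gain more. Proposition 9 (see Appendix) supplies a sparse random set which meets every long sequence of such opportunities.

**Proposition 3** *For admissible $\delta$ there is a random set $B\subseteq[T]$, always of size at most $\delta T$, with the following property. Let $u$ be typical, and let $x$ be obtained from $u$ by replacing the blocks indexed by $B$ with independent uniformly random blocks. Fix an infinite sequence $p$ over $\Sigma$. Let $i_\tau$ be the length of the longest prefix of $p$ which is a subsequence of $x^1\cdots x^\tau$. Then, with probability at least $1-2^{-\delta^Kn}$,*
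$$|i_\tau-\tau L/\sigma|\le2\delta n\qquad\text{for all }\tau\in[T].\tag{1}$$

**Proof 3** Put
$$X=\delta^{-18000},\quad W=16X/\delta,\quad N=32\delta^{-9},\quad R=\delta^{-2},\quad J=\lfloor\delta T/(2X)\rfloor .$$
Admissibility gives $W\le T$ and $J\ge\delta T/(4X)$.

*The set $B$.* The *windows* are the integer intervals $(lW,(l+2)W]$ with $0\le l<T/W$. In each window place $R$ copies of the random set of Proposition 9 with parameters $(2W,X,N)$, all copies being independent. Let $B$ be their union, intersected with $[T]$. Then
$$|B|\le\frac{2T}{W}\cdot R\cdot2N^{25}(2W)^{3/2}X^{-1/2-1/77}=O\big(T\delta^{18000/77-227.5}\big)\le\delta T .$$

*Levels.* Let $q_i=p_{i+1}\cdots p_{i+L}$. Greedy matching gives $i_0=0$ and $i_\tau=i_{\tau-1}+f(q_{i_{\tau-1}},x^\tau)$. Fix a sign $\eta\in\{+1,-1\}$ and define
$$e(\tau,i)=\eta\,(i-\tau L/\sigma)-\delta L\tau,\qquad e_\tau=e(\tau,i_\tau).$$
Each increment $e_\tau-e_{\tau-1}$ is less than $L$. It is positive only if $(q_{i_{\tau-1}},x^\tau)$ is special.

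For each *level* $z\in[2XJ]$, let $A_z$ be the set of $\tau\in[T]$ for which some $i\in\{0,\dots,n\}$ satisfies
$$(q_i,u^\tau)\text{ is special}\qquad\text{and}\qquad(z-1)L\le e(\tau-1,i)<zL .$$
These sets depend only on $u$, $p$ and $\eta$. Each pair $(\tau,i)$ contributes to at most one of them. Since $u$ is typical, $\sum_z|A_z|\le(n+1)(L-1)\le nL$.

Divide the levels into $J$ *segments* of $2X$ consecutive levels. A segment is *light* if at least $X$ of its levels have $|A_z|\le N$. In each light segment we fix $X$ such levels. At most $nL/(NX)\le J/4$ segments are not light.

*Consequences of a deviation.* Call an index $\tau\in B$ *bad* if $(q_i,x^\tau)$ is special for some $i\le n$. Suppose that (1) fails and that fewer than $J/4$ indices are bad. For one of the two signs, some $e_\tau$ exceeds $\delta n\ge2XJL$.

For that sign, let $t_z$ be the first $\tau$ with $e_\tau\ge zL$. The increments are less than $L$, so the $t_z$ are strictly increasing and $(z-1)L\le e_{t_z-1}<zL$. Hence either $t_z\in A_z\setminus B$ or $t_z$ is bad.

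Different segments are crossed during disjoint intervals of time. So for at most $T/W\le J/4$ segments do the first and last $t_z$ differ by $W$ or more. Fewer than $J/4$ segments have a bad $t_z$. It follows that at least $J/4$ light segments have all their times in a single window, with $t_z\in A_z\setminus B$ throughout.

A window contains all the times of at most $W/X=16/\delta$ segments. Thus at least $s=\lceil\delta J/64\rceil$ different windows have the following property: for some light segment, none of the $R$ copies in that window blocks the instance formed by its $X$ fixed sets $A_z$, restricted to the window.

*Probabilities.* For a given window and light segment, this has probability at most $2^{-R}$. Such events are independent for different windows, and there are at most $n^2$ pairs of a window and a segment. For each sign, the probability is therefore at most $(n^22^{-R})^s\le n^{-s}$.

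Given $B$, its indices are bad independently, each with probability at most $(n+1)n^{-4}$. Since $s\le\lceil J/4\rceil$, the probability that at least $J/4$ are bad is also at most $n^{-s}$. Altogether (1) fails with probability at most $3n^{-s}\le2^{-s}$, and $s\ge\delta^{18006}n/512\ge\delta^Kn$. ∎

### 4.3 Bounding the price

Estimate (1) says nothing about patterns whose length is close to $n/\sigma$. We deal with them by varying the length of the list.

**Definition 6 (Cluster of a list)** Let $x$ be obtained from $u$ as in Proposition 3. Independently, choose $\tau$ uniformly among the last $\lceil\sqrt\delta\,T\rceil$ elements of $[T]$. The cluster $E_u$ is the distribution of the list $x^1\cdots x^\tau$.

All probabilities involved are rational, so we regard the clusters as finite multisets of the same cardinality. They all have the same distribution of lengths. Every member of $E_u$ is within distance $2\delta n+\sqrt\delta\,n+L\le4\sqrt\delta\,n$ of $u$.

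Given a description $\Theta$, let $\Theta_\lambda$ be its value when exactly its patterns of length at most $\lambda$ are declared to cover the object. Call $\tau$ *critical* for $\Theta$ if $\Theta_{\tau L/\sigma-2\delta n}\ne\Theta_{\tau L/\sigma+2\delta n}$. We shall use two facts.

(a) The value $\Theta_\lambda$ is non-decreasing in $\lambda$. Hence at most $4\sigma\delta n/L+1$ values of $\tau$ are critical, and the random $\tau$ is critical with probability at most $9\sigma\sqrt\delta$.

(b) Extend each pattern $p$ of $\Theta$ arbitrarily to an infinite sequence. Then $p$ covers $x^1\cdots x^\tau$ exactly when $i_\tau\ge|p|$. If (1) holds for all these patterns and $\tau$ is not critical, monotonicity shows that $\Theta$ takes the value $\Theta_{\tau L/\sigma}$ on this list.

**Theorem 4** *Let $0<\varepsilon<1$, let $\gamma=\varepsilon/10^5$, and let $n$ be sufficiently large in terms of $\sigma$ and $\varepsilon$. For all but a fraction $3/n$ of the pairs $u,v\in\Sigma^n$, we have $d(u,v)\ge n/10$ and there are finite multisets $E_u$, $E_v$ such that:*

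1. *their members are within distance $n^{1-\gamma}$ of $u$ and of $v$, respectively;*
2. *for every description with at most $2^{n^{1-\varepsilon}}$ patterns, the proportions of $E_u$ and $E_v$ which it covers differ by at most $n^{-\gamma}$.*

**Proof 4** Let $\delta$ be the smallest power of $1/2$ with $\delta\ge n^{-\varepsilon/(2K)}$. It is admissible, $\delta^Kn\ge n^{1-\varepsilon/2}$, and $\sqrt\delta=o(n^{-\gamma})$. By Proposition 2, all but a fraction $3/n$ of the pairs consist of typical lists at distance at least $n/10$. Their clusters satisfy the first claim.

By Proposition 3 and facts (a) and (b), the proportion of either cluster covered by $\Theta$ differs from $\Pr(\Theta_{\tau L/\sigma}=1)$ by at most
$$9\sigma\sqrt\delta+2^{\,n^{1-\varepsilon}-n^{1-\varepsilon/2}}=o(n^{-\gamma}).$$
This gives the second claim. ∎

The nearest prototype classifies these two clusters without error. In contrast, any generalisation of $E_u$ by a union of at most $2^{n^{1-\varepsilon}}$ subsequence patterns also covers almost all of $E_v$, whichever operator produces it.

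**Theorem 5** *Let $\gamma_0=1/40000$. For lists over $\Sigma$ there is $c>0$, depending only on $\sigma$, such that for all $k,n\ge2$ and $h\ge0$,*
$$\Pi(k,h,n)\ge\frac{c}{\log n}\Big(\frac{n}{h+\log k}\Big)^{\gamma_0}.$$
*The bound also holds if the nodes may use arbitrary descriptions with at most $2^h$ patterns.*

**Proof 5** Let $H=h+\log k$ and $w=n/H$. Since $\Pi\ge1$, we may assume that $n$ is large and $w^{\gamma_0}\ge\log n$. Let $\delta$ be the smallest power of $1/2$ with $\delta^Kw\ge5$. It is admissible, $\delta^{-1/2}=\Omega(w^{\gamma_0})$, and $\delta^Kn\ge H+4$.

As $k\le2^{n/5}$, Proposition 2 lets us choose, one at a time, $k$ typical lists at pairwise distance at least $n/10$. We call them the prototypes. Let $E$ be the union of their clusters. Then $opt_k(E)\le4\sqrt\delta\,n|E|$.

Consider any tree. It contains at most $2^H$ patterns. For each prototype, (1) holds for all of them with probability at least $15/16$, and this event is independent of $\tau$.

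By (a) and Markov's inequality, with probability at least $1/2$ the value $\tau$ is critical for fewer than $k/4$ nodes. Fix such a $\tau$. It determines the answer to every size test. By (b), it also determines the answer at every other non-critical node, provided that (1) holds for all the patterns. The lists for which it holds can therefore reach at most $\lceil k/4\rceil\le k/2$ leaves, whatever their prototype.

A centre is at distance less than $n/20$ from at most one prototype. Hence at least half of the prototypes are at distance at least $n/20$ from the centres of all these leaves. The cost of the tree is at least
$$\tfrac12\cdot\tfrac12\cdot\tfrac{15}{16}\,\big(n/20-4\sqrt\delta\,n\big)\,|E| .$$
Its ratio to $opt_k(E)$ is $\Omega(\delta^{-1/2})$. ∎

The introductory example in [6] uses patterns with wildcards, which can also require symbols to be contiguous. A *wildcard pattern* is a list of symbols and signs $*$. It covers the lists obtained by replacing each $*$ with an arbitrary list. If the alphabet may grow, a single pattern of this kind also has a polynomial price.

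**Corollary 6** *For lists of length at most $n$ over an alphabet of size $O(\sqrt n)$, the price of two-leaf trees whose test is a size test or one wildcard pattern is $n^{\Omega(1)}$.*

**Proof 6** Apply Theorem 4 with $\varepsilon=1/2$ to binary lists of length $F=\lfloor\sqrt n/2\rfloor$. Add $F$ new symbols, called separators. Replace each member $x=x_1\cdots x_l$ of the two clusters with the $F$ lists
$$\hat x=\#\,x_1^F\,\#\,x_2^F\,\#\cdots\#\,x_l^F\,\#,$$
one for each separator $\#$. Here $x_i^F$ is a run of $F$ copies of $x_i$.

Whatever separators are used,
$$F\,d(x,y)\le d(\hat x,\hat y)\le F\,d(x,y)+2F+2 .$$
The upper bound is clear. For the lower bound, erase the separators, which cannot increase the distance. A common subsequence then defines a non-crossing bipartite multigraph of degree at most $F$ on the positions of $x$ and $y$. By König's edge-colouring theorem, some matching contains at least a fraction $1/F$ of its edges. This matching is a common subsequence of $x$ and $y$.

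A pattern which contains a separator covers at most a fraction $1/F$ of each new cluster. Any other pattern which covers some $\hat x$ begins and ends with $*$, and its literal factors are powers of a single symbol with exponent at most $F$. Each maximal sequence of factors with the same symbol needs a certain least number of runs. Replacing it by that many copies of the symbol gives a list $p$, and the pattern covers $\hat x$ exactly when $p\preceq x$.

Thus every test, including a size test, sends the two new clusters to each leaf in proportions which differ by $o(1)$. The average cost is $\Omega(F^2)$, whereas the optimum is $O(F^{2-\gamma})$ per list. ∎

## 5 The price of explanation for graphs

For labelled graphs and fixed $k$, Theorem 1 is optimal up to its factor $\log n$. We use the encoding of linear equations by graphs due to Cai, Fürer and Immerman [2]. Its use for graphs which are far from isomorphic follows O'Donnell, Wright, Wu and Zhou [10].

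### 5.1 The metric space

We need the following result of Gallager [8]. There is $\alpha>0$ such that, for every large multiple $m$ of 6, some $(m/2)\times m$ matrix over $\mathbb F_2$ has three ones in each column and six in each row, and has every set of at most $\alpha m$ columns linearly independent.

Read the rows as variables and the columns as the left-hand sides of $m$ equations. Given right-hand sides $y\in\mathbb F_2^m$, define the graph $G_y$ as follows.

- Each variable $i$ gives two vertices $(i,0)$ and $(i,1)$, both labelled $i$.
- Each equation $e$ gives four vertices $(e,a)$, all labelled $e$. Here $a$ ranges over the assignments to its three variables whose sum is $y_e$.
- The vertex $(e,a)$ is adjacent to the three vertices $(i,a_i)$.

This graph has $5m$ vertices and degree at most 12.

### 5.2 Bounding the price

**Theorem 7** *For graphs of degree at most 12 with arbitrary vertex labels, $\Pi(k,h,n)=\Omega\big(n/(h+\log k)\big)$. The bound also holds if the nodes may use arbitrary Boolean functions of at most $2^h$ patterns.*

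**Proof 7** We may assume that $n$ is large. Take $m=\Theta(n)$ as above, with $5m\le n$. At most $2^{m/2}$ right-hand sides are satisfiable, and a Hamming ball of radius $m/20$ has at most $2^{0.29m}$ points. So we can fix $y$ such that every assignment violates at least $m/20$ equations.

Consider an isomorphism between induced subgraphs of $G_0$ and $G_y$. If both vertices of variable $i$ are kept, it maps $(i,b)$ to $(i,b+\xi_i)$ for some $\xi_i$. Extend $\xi$ arbitrarily to the other variables. If all vertices of an equation and of its variables are kept, then $\xi$ satisfies that equation with right-hand side $y_e$. A deleted vertex affects at most six equations. Hence at least $m/120$ vertices are deleted from each graph, and $d(G_0,G_y)\ge m/60$.

Let $s=\lceil(h+\log k+1)/\alpha\rceil$. We may assume that $s\le m/1000$, since otherwise the claim is trivial. Choose $s$ equations independently and uniformly, and delete their vertices from both graphs. This gives graphs $x$ and $x'$ of equal size, with $d(x,x')\ge m/60-8s\ge m/120$. Let $E$ contain both graphs for each possible choice. Then $opt_k(E)\le4s|E|$.

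Let $p$ be a pattern, and let $I$ be the set of equations whose labels occur in it.

- If $|I|\le\alpha m$, the equations in $I$ have a common solution $\xi$. Adding $\xi$ is an isomorphism between the subgraphs of $x$ and $x'$ formed by the variable vertices and the vertices with labels in $I$. So $p$ covers both graphs or neither.
- If $|I|>\alpha m$, then $p$ covers neither graph unless no equation of $I$ was chosen. This has probability at most $(1-\alpha)^s\le2^{-h}/(2k)$.

A tree contains at most $k2^h$ patterns. With probability at least $1/2$, therefore, $x$ and $x'$ reach the same leaf and together cost at least $m/120$. The ratio to the optimum is $\Omega(m/s)$. ∎

## 6 Conclusions and future work

The edit distances for lists and graphs are defined by common substructures, but clusters in these distances cannot in general be described by a moderate number of substructures. For fixed $k$, Theorems 1, 5 and 7 show that a price $n^{o(1)}$ is attainable exactly when $h\ge n^{1-o(1)}$. Unions of patterns do repair the disagreement between distance and generalisation, but in the worst case they must be far too large to be read.

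Several questions remain open. The exponent $\gamma_0$ is very small, and we do not know its true value. The clusters in Section 4 are produced by deliberately correlated edits, so the results make no claim about independent noise. The graphs in Section 5 use $\Theta(n)$ labels, and the proof does not apply to restricted classes such as trees or planar graphs. It would be useful to determine the price of subgraph patterns for these classes, which contain most molecules of practical interest.

## References

[1] H. Bunke. On a relation between graph edit distance and maximum common subgraph. *Pattern Recognition Letters*, 18:689–694, 1997.

[2] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[3] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2):358–372, 2005.

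[4] S. Dasgupta, N. Frost, M. Moshkovitz, and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. In *Proc. of ICML*, 2020. arXiv:2002.12538.

[5] L. De Raedt and J. Ramon. Deriving distance metrics from generality relations. *Pattern Recognition Letters*, 30(3):187–191, 2009.

[6] V. Estruch, C. Ferri, J. Hernández-Orallo, and M. J. Ramírez-Quintana. On the relationship between distance and generalisation. Technical report, DSIC, UPV, 2006.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.

[8] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[9] A. Gupta, M. R. Pittu, O. Svensson, and R. Yuan. The price of explainability for clustering. In *Proc. of FOCS*, 2023. arXiv:2304.09743.

[10] R. O'Donnell, J. Wright, C. Wu, and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In *Proc. of SODA*, 2014.

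[11] R. Ostrovsky and Y. Rabani. Low distortion embeddings for edit distance. *Journal of the ACM*, 54(5), 2007.

[12] G. Plotkin. A note on inductive generalization. *Machine Intelligence*, 5:153–163, 1970.

## 7 Appendix

We prove here the two propositions used above. The first is the standard estimate from [3, 7].

Let $S$ be a finite set of centres. For each $c\in S$, let $g_c$ be a 1-Lipschitz function with $g_c(c)=0$. The *carving* with radius $\rho_0$ chooses $\rho$ uniformly in $[\rho_0,2\rho_0)$ and orders $S$ uniformly at random. It assigns each object $x$ to the first $c$ with $g_c(x)\le\rho$, if there is one.

**Proposition 8** *Let $c\in S$ and $d(x,c)=r\le\rho_0/2$. Let $b$ be the number of centres of $S$ within distance $\rho_0/2$ of $c$. The carving separates $x$ from $c$ with probability at most $(r/\rho_0)\ln(|S|/b)$.*

**Proof 8** The $b$ nearby centres accept both $x$ and $c$ for every $\rho$. List the other centres $c'$ by increasing $\min(g_{c'}(x),g_{c'}(c))$.

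The $i$-th of them can cause the separation only if $\rho$ lies between these two values, which has probability at most $r/\rho_0$. It must also precede, in the random order, the $b$ nearby centres and the $i-1$ centres listed before it. This has probability $1/(b+i)$. Summing over $i$ gives the bound. ∎

The second proposition is the core of the result for lists. A $(T,X,N)$-*instance* is a sequence of $X$ *layers* $A_1,\dots,A_X\subseteq[T]$, each with at most $N$ elements. A *path* is a sequence $t_1<\dots<t_X$ with $t_z\in A_z$. A set *blocks* the instance if it meets every path. Any single layer blocks it, but we need a set chosen without seeing the instance.

**Proposition 9** *Let $T$ and $X$ be powers of two, and let $N\ge0$ be an integer. There is a random set $B\subseteq[T]$, with rational probabilities, which blocks each fixed $(T,X,N)$-instance with probability at least $1/2$ and always satisfies*
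$$|B|\le\beta(T,X,N):=2N^{25}\,T^{3/2}X^{-1/2-1/77}.$$

**Proof 9** Put
$$Q=2^{24},\qquad m=Q^2,\qquad g=16mQ=2^{76},\qquad R=129 .$$
Then $(2g)^{1/77}=2$ and $2^R=32gm$.

We use induction on $X$. If $N=0$ or $T<X$, there are no paths and we take $B=\emptyset$. Otherwise, if $X<2g$, we take $B=[T]$, whose size is at most $\beta(T,X,N)$.

*Construction.* In the remaining case, divide $[T]$ into $m$ equal intervals, called windows. Divide the layers into $g$ equal consecutive groups. Choose a uniformly random set of $m/Q$ windows and call them *marked*. Let $B$ be the union of the following independent sets, given by the induction hypothesis:

1. in every window, $R$ copies with parameters $(T/m,\ X/(2g),\ \lfloor N/2\rfloor)$;
2. in every window, $R$ copies with parameters $(T/m,\ mX/g,\ N)$;
3. in every marked window, $R$ copies with parameters $(T/m,\ X/g,\ N)$.

Divided by $\beta(T,X,N)$, the sizes of these three families are at most
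$$2R\,(2g/m)^{1/2}\,2^{-25},\qquad 8R\,Q^{-1/2},\qquad 8R\,Q^{-1/2}.$$
Each is less than $1/3$, which proves the bound on $|B|$.

*Smaller instances.* Fix an instance. A window is *heavy* for a group if more than half of the layers in the group have more than $N/2$ elements in that window. A group has at most one heavy window, because otherwise some layer would have more than $N$ elements.

Consider the following instances, each restricted to the window concerned:

1. for each group and each window not heavy for it, half of its layers, chosen to have at most $N/2$ elements in the window;
2. for each window and each run of $m$ consecutive groups, all their layers;
3. for each marked window and each group, all its layers.

There are at most $3gm$ of these. Each is blocked by the corresponding family with probability at least $1-2^{-R}$. So all of them are blocked with probability at least $1-3/32$.

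*A surviving path.* Suppose that they are all blocked, but some path avoids $B$. Call a group *settled* if the times of the path in that group lie in a single window. The path changes window at most $m-1$ times, so at most $m-1$ groups are not settled. The three families now give three restrictions:

1. a group can be settled only in its heavy window;
2. fewer than $m$ groups are settled in any one window, since such groups are consecutive;
3. no group is settled in a marked window.

Let $\nu_w$ be the number of groups for which the window $w$ is heavy. These numbers depend only on the instance. Let $Z$ be their sum over the marked windows. The restrictions imply
$$\sum_w\nu_w>g-m,\qquad\max_w\nu_w<2m,\qquad Z<m .$$

If the instance violates one of the first two inequalities, no such path exists. Otherwise,
$$\mathbb EZ=\frac1Q\sum_w\nu_w\ge15m .$$
The events that different windows are marked are negatively correlated, so
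$$\operatorname{Var}Z\le\frac1Q\sum_w\nu_w^2\le2m\,\mathbb EZ .$$
By Chebyshev's inequality,
$$\Pr(Z<m)\le\frac{2m\,\mathbb EZ}{(\mathbb EZ-m)^2}\le\frac{30}{196}.$$
Hence $B$ fails to block the instance with probability at most $3/32+30/196<1/2$. ∎
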